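\documentclass[aps,reprint,onecolumn,tightenlines]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{braket}
\usepackage[noline,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CZ}{\mathrm{CZ}}

\begin{document}

\title{Expectation value estimation for matrix product operators:\\ the depth--sample tradeoff and a polynomial-time algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamiltonians, string operators and symmetries of spin chains are commonly given as matrix product operators (MPOs). A small bond dimension makes such an observable easy to store, but the general guarantees for estimating its expectation value on an unknown state are exponential in the number of qubits $n$. We determine what the bond dimension implies about the cost of measurement. For MPOs of unit spectral norm and fixed bond dimension $\chi\ge2$, the worst-case sample complexity with ancilla-free brickwork circuits of depth $L\lesssim n$ is $\exp[\widetilde\Theta(n/L)]$. Nearly linear depth is therefore necessary and sufficient for polynomially many samples. At that depth, logarithmically many clean ancillas give the optimal $O(\epsilon^{-2})$ samples for error $\epsilon$. We also give an algorithm that takes any MPO promised to have norm at most one and estimates its expectation value in time $\poly(n,\chi,1/\epsilon)$, although approximating the norm of an MPO is QMA-hard. The algorithm brings the MPO into a canonical form whose Gram matrices are measured on the unknown state.
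\end{abstract}
\maketitle

\section{Introduction}

Most quantum simulations end with the estimation of an expectation value $\Tr(\rho H)$ from copies of a state $\rho$. With unrestricted circuits, $O(\|H\|^2\epsilon^{-2})$ copies give additive error $\epsilon$, where $\|\cdot\|$ is the spectral norm. How closely a restricted device can approach this number depends on the structure of $H$. In one dimension the standard notion of structure is the matrix product operator (MPO), which covers local Hamiltonians, their low powers, projectors onto matrix product states, and many nonlocal symmetries~\cite{cirac}.

Classical shadows~\cite{hkp} estimate any observable from $O(\Tr(H^2)\epsilon^{-2})$ copies, and guarantees of this type extend to circuits of logarithmic depth~\cite{bertoni,schuster,cho}. Logarithmic depth is also necessary for fidelity estimation on a line~\cite{du}. These results largely settle the case of low-rank observables. However, an MPO of unit norm and bond dimension two can have $\Tr(H^2)=2^n$.

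A second approach adapts the measurement to the observable. Wu, Kong, Yan, Wei and Liu~\cite{wu} write $H\approx\sum_kU_k^\dagger\Lambda_kU_k$, with depth-$L$ brickwork circuits $U_k$ and diagonal matrices $\Lambda_k$, and sample the terms. For MPOs they propose a tensor network decomposition whose loss function can be evaluated efficiently when $L=O(\log n)$. They report good numerical performance, but do not address whether a cheap decomposition exists for every MPO. Mangini and Cavalcanti~\cite{mangini} use tensor networks to optimize the classical postprocessing of a fixed measurement.

One can also try to apply the MPO coherently. The block encoding of Nibbi and Mendl~\cite{nibbi} is normalized by the product of the norms of the $n$ tensors, and that of Dumitrescu~\cite{dumitrescu} by a sum of absolute weights of paths through the tensors. Both normalizations can exceed $\|H\|$ exponentially. For unitary MPOs, Styliaris, Trivedi and Cirac~\cite{stc} obtain circuits with linearly many ancillary qudits and polynomial depth, with a degree that depends on a condition number. To our knowledge, no estimation procedure with cost polynomial in $n$ and the bond dimension was known for general MPOs.

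This paper answers the following question: \emph{What does the bond dimension of an observable imply about the cost of measuring it?} Let $T_L(H,\epsilon)$ be the number of copies needed with ancilla-free brickwork circuits of depth $L$, and let $\lambda=\log_2(2n\chi/\epsilon)$. For every $\chi\ge2$ we prove
\begin{equation}
\Omega(\epsilon^{-2})\,2^{n/(4L+2)}\;\le\;\max_H T_L(H,\epsilon)\;\le\;\poly(n,\chi,1/\epsilon)\,\exp\!\left(\chi^5\lambda^{O(1)}\,\frac nL\right),
\label{eq:main}
\end{equation}
where $H$ ranges over Hermitian MPOs with $\|H\|\le1$ and bond dimension at most $\chi$ (Propositions~\ref{prop:upper} and~\ref{prop:lower}). For constant or polylogarithmic $\chi$ and inverse-polynomial $\epsilon$, the two exponents agree up to polylogarithmic factors. Thus the decompositions sought in Ref.~\cite{wu} always exist with polynomial cost at depth $\widetilde O(n)$, and need not exist at depth $o(n/\log n)$. We also exhibit a single translation-invariant observable that needs $\exp[\Omega(n/L)]$ copies at every depth.

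The circuits behind Eq.~\eqref{eq:main} depend on a choice of gauge for the MPO, which we do not know how to compute efficiently. Our second result removes this obstacle when polynomial depth is available. Given the tensors, the promise $\|H\|\le1$, and copies of $\rho$, the value $\Tr(\rho H)$ can be estimated in total time $\poly(n,\chi,1/\epsilon)$ (Proposition~\ref{prop:algorithm}). No injectivity, translation invariance or conditioning of the tensors is assumed.

Both upper bounds express the product of the tensors as a block of the inverse of a bidiagonal matrix. This idea comes from quantum algorithms for differential equations~\cite{berry}, where the condition number is known to be controlled by the norms of the partial propagators~\cite{krovi}. Our tasks are to find gauges in which this matrix can be inverted, and to run the inversion in linear depth without ancillas.

\section{Estimation framework for matrix product operators}
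\label{sec:framework}

The qubits lie on a line, and $0<\epsilon\le1/3$ throughout. A depth-$L$ circuit has $L\ge1$ brickwork layers of arbitrary two-qubit gates, with single-qubit gates free. Conjugation by it enlarges the support of an operator by at most $L$ sites on each side. Any circuit with $d$ layers of disjoint nearest-neighbor gates has depth at most $2d$.

A protocol applies a depth-$L$ circuit to each copy of $\rho$ and measures in the computational basis. The circuits may be random and may depend on earlier outcomes. We define $T_L(H,\epsilon)$ as the least number of copies with which some protocol estimates $\Tr(\rho H)$ to error $\epsilon$, with probability at least $2/3$, for every $\rho$.

Following Ref.~\cite{wu}, a \emph{depth-$L$ decomposition} of $\widehat H$ with \emph{cost} $\gamma$ is an identity
\begin{equation}
\widehat H=\sum_{k=1}^KU_k^\dagger\Lambda_kU_k,\qquad\gamma=\sum_{k=1}^K\|\Lambda_k\|,
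\end{equation}
with depth-$L$ circuits $U_k$ and real diagonal $\Lambda_k$. Sampling $k$ with probability $\|\Lambda_k\|/\gamma$ gives an unbiased estimator of $\Tr(\rho\widehat H)$ bounded by $\gamma$. Hence $\|\widehat H-H\|\le\epsilon/2$ implies $T_L(H,\epsilon)=O(\gamma^2\epsilon^{-2})$~\cite[Proposition~1]{wu}. Costs add under sums. They multiply under tensor products over disjoint intervals, whose circuits run in parallel.

An MPO of bond dimension at most $\chi$ is a product $H=W_n\cdots W_1$. Here $W_j$ is a $\chi_j\times\chi_{j-1}$ matrix whose entries $W_j[\beta,\alpha]$ are operators on qubit $j$, with $\chi_0=\chi_n=1$ and $\chi_j\le\chi$. Bond indices start at $0$. We write $W_{j:i}=W_j\cdots W_{i+1}$ and $W_{i:i}=\Ibb$. Introducing a position register with basis $\ket0,\dots,\ket n$, we define
\begin{equation}
M=\Ibb-\sum_{j=1}^n\ket j\!\bra{j-1}\otimes W_j,\qquad\text{so that}\qquad M^{-1}=\sum_{i\le j}\ket j\!\bra i\otimes W_{j:i}.
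\label{eq:M}
\end{equation}
The block of $M^{-1}$ from position $0$ to position $n$ is $H$. In circuits, we pad the $W_j$ with zeros so that the bond index occupies $\lceil\log_2\chi\rceil$ qubits.

A unitary $V$ is a block encoding of $A$ if $\bra0V\ket0=A$ for an ancilla basis state $\ket0$. We use two results of Gily\'en, Su, Low and Wiebe~\cite[Theorems~41 and~30]{gslw}. Let $V$ be a block encoding of a square matrix $A$, and let $0<\eta<1/2$.
\begin{itemize}
\item[(1)] \textbf{Inversion.} If $\kappa\ge2$ and all singular values of $A$ are at least $1/\kappa$, then $O(\kappa\log(\kappa/\eta))$ calls to $V$ and $V^\dagger$ block encode an operator within $\eta$ of $A^{-1}/(2\kappa)$.
\item[(2)] \textbf{Amplification.} If $\kappa>1$ and $\|A\|\le3/(4\kappa)$, then $O(\kappa\log(\kappa/\eta))$ calls block encode an operator within $\eta$ of $\kappa A$.
\end{itemize}
Both circuits are efficiently computable and use one extra qubit. Between calls they apply $O(1)$ gates to that qubit, each a single-qubit gate or a NOT controlled on the ancilla being $\ket0$.

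By Eq.~\eqref{eq:M}, the matrix $M$ is well conditioned if all partial products $W_{j:i}$ are bounded. The next proposition shows that this can always be arranged. It is a spectral-norm analogue of the maximal-volume choice of bases for tensor trains~\cite{oseledets}.

\begin{proposition}[Balanced gauge]\label{prop:gauge}
Every Hermitian MPO $H$ with $\|H\|\le1$ and bond dimension at most $\chi$ has a representation of bond dimension at most $\chi$ in which every entry of every $W_{j:i}$ is Hermitian and has norm at most one. In particular, $\|W_{j:i}\|\le\chi$.
\end{proposition}

\begin{proof}
Assume $H\ne0$. Let $\mathcal E_j$ be the real space of all operators $\Tr_{>j}[H(\Ibb\otimes A)]$, where $A$ is Hermitian and acts on qubits $j+1,\dots,n$. Its elements are Hermitian and lie in the complex span of the entries of $W_{j:0}$, so $\dim\mathcal E_j\le\chi$. Expanding qubit $j$ in the Pauli basis shows that $\mathcal E_j\subseteq\mathcal E_{j-1}\otimes\mathrm{Herm}(\mathbb C^2)$.

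Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one. Choose such a basis $\{E^j_\beta\}$ of $\mathcal E_j$ for the spectral norm, with $E^0_0=1$ and $E^n_0=H/\|H\|$. By the Hahn--Banach theorem there are Hermitian operators $\sigma^j_\alpha$ of trace norm one with $\Tr(\sigma^j_\alpha E^j_\beta)=\delta_{\alpha\beta}$.

Define new tensors by $E^j_\beta=\sum_\alpha E^{j-1}_\alpha\otimes W_j[\beta,\alpha]$. Iteration gives $E^j_\beta=\sum_\alpha E^i_\alpha\otimes W_{j:i}[\beta,\alpha]$, and therefore
\begin{equation}
W_{j:i}[\beta,\alpha]=\Tr_{\le i}\big[(\sigma^i_\alpha\otimes\Ibb)E^j_\beta\big].
\end{equation}
This operator is Hermitian, with norm at most $\|\sigma^i_\alpha\|_1\|E^j_\beta\|=1$. Multiplying $W_n$ by $\|H\|\le1$ gives the required representation.
\end{proof}

\section{Linear-depth measurement of the observable}
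\label{sec:linear}

We first allow a few clean ancillas at the left end of the chain. If the position in Eq.~\eqref{eq:M} is stored there in binary, each call to $M$ takes linear depth, and the inversion takes quadratic depth. A unary position makes $M$ local but needs linearly many ancillas. We instead store the position as the location of a short marker that travels through the data. Random bit flips make it unlikely that the data imitate the marker.

\begin{proposition}\label{prop:linear}
Let $\eta=\epsilon/(8n^2\chi^4)$. There are integers $a=O(\lambda)$ and $D\le\chi^5\lambda^{O(1)}$, depending only on $n,\chi,\epsilon$, with the following property. For every Hermitian MPO $B$ on $1\le\ell\le n$ qubits, with $\|B\|\le1$ and bond dimension at most $\chi$, there is an operator $O$ on $a+\ell$ qubits such that
\begin{equation}
\big\|\bra{0^a}O\ket{0^a}-B\big\|\le\eta
\end{equation}
and $O$ has a depth-$\ell D$ decomposition of cost at most $2$. Its diagonal matrices are MPOs of bond dimension $O(\lambda)$.
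\end{proposition}

Taking $B=H$ shows that $O(\epsilon^{-2})$ copies suffice at depth $nD$ with $O(\lambda)$ clean ancillas.

\begin{proof}
\emph{Step 1: an abstract circuit.} A \emph{head} consists of a position in $\{0,\dots,\ell\}$ and a register of $s=\lceil\log_2\chi\rceil+O(1)$ qubits. A \emph{head gate} on edge $j$ is a unitary on the tensor product of $\mathrm{span}\{\ket{j-1},\ket j\}$, the register and data qubit $j$. It acts as the identity at other positions. A \emph{round} is a product of head gates on edges with no common position. Any unitary on the register controlled by the position takes two rounds.

Put $B$ in the balanced gauge and form its matrix $M$, with the bond index in the register. Let $\Sigma_j$ multiply position $j$ by $\ell^{-1/2}$ and fix the other positions. Set $N=\Sigma_0M\Sigma_\ell$. The $(j,i)$ block of $N^{-1}$ has norm at most $\chi u_jv_i$, where $u=(1,\dots,1,\sqrt\ell)$ and $v=(\sqrt\ell,1,\dots,1)$. Hence
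\begin{equation}
\|N^{-1}\|\le\chi\|u\|\|v\|=2\ell\chi,\qquad\bra\ell N^{-1}\ket0=\ell\,W_{\ell:0}.
\end{equation}

Split $N$ into its diagonal part, its terms on odd edges and its terms on even edges. Each part has norm at most $\chi$ and is a direct sum over disjoint edges and single positions. After division by $\chi$, each summand has a unitary dilation using one register qubit. A linear combination of the three resulting unitaries block encodes $N/(3\chi)$ in $O(1)$ rounds.

Inversion with $\kappa=6\ell\chi^2$ approximately encodes $N^{-1}/(4\ell\chi)$. Follow it by $\ell$ transpositions that carry position $\ell$ to position $0$. With the whole head as the ancilla, this approximately encodes $B/(4\chi)$. Amplification by $2\chi$ then approximately encodes $B/2$. Accuracy $2^{-O(\lambda)}$ in these two operations makes the final error at most $\eta/4$.

Finally, add a Hadamard test whose control is the first register qubit. We obtain a head circuit $V=G_g\cdots G_1$ with $O(\ell\chi^3\lambda^2)$ rounds and $g=2^{O(\lambda)}$ gates such that
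\begin{equation}
\big\|\bra{0,0^s}V^\dagger ZV\ket{0,0^s}-B/2\big\|\le\eta/4,
\label{eq:head}
\end{equation}
where $Z$ acts on the control.

\emph{Step 2: placing the head in the chain.} Fix $m>s$ and let $a=m+s+2$. Encode a register value $y\in\{0,1\}^s$ by the word $h(y)=0^m1\,y\,1$, as in prefix-synchronized codes~\cite{gilbert}. No nonempty proper suffix of a codeword is a prefix of a codeword. Indeed, such a suffix ends in $1$, so it would have to begin with $0^m$, and $0^m$ occurs in a codeword only at its start. Thus distinct occurrences of codewords in a string never overlap.

Define the linear map
\begin{equation}
J\ket{j,y,x}=\ket{x_1\cdots x_j\;h(y)\;x_{j+1}\cdots x_\ell}.
\end{equation}
It is isometric for each fixed $j$, so $\|J\|\le\sqrt{\ell+1}$. Call $x$ \emph{good} if it does not contain $0^m$, and let $\Pi$ project onto good data strings. For good $x$, the encoded string contains exactly one codeword. Hence $J$ is isometric on the range of $\Pi$.

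For a head gate $G$ on edge $j$, define $\widetilde G$ on wires $j,\dots,j+a$ as follows. The $2^{s+2}$ words $h(y)x_j$ and $x_jh(y)$ are distinct. Identify them with $\ket{j-1,y,x_j}$ and $\ket{j,y,x_j}$, let $\widetilde G$ act as $G$ on their span, and let it fix all other words. Then
\begin{equation}
\widetilde GJ\Pi=JG\Pi.
\label{eq:intertwine}
\end{equation}
If the head is at $j-1$ or $j$, this holds by definition. Otherwise these wires contain no codeword, and both gates act trivially.

Let $\Lambda$ be the diagonal matrix with entries $(-1)^c$, where $c$ is the bit following the first occurrence of $0^m1$, and $c=0$ if there is no such bit. Then $\Lambda J\Pi=JZ\Pi$. An automaton with $m+O(1)$ states computes this sign, so $\Lambda$ is an MPO of bond dimension $m+O(1)$.

Each $\widetilde G$ is a product of $O(\chi^2)$ two-level unitaries. Each of these takes $a^{O(1)}$ nearest-neighbor gates on the same wires, without ancillas~\cite{barenco}. The head gates in a round commute, so we may order them by the residue of $j$ modulo $a+1$. Gates with equal residue use disjoint wires and run in parallel. A round therefore takes depth $\chi^2a^{O(1)}$.

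\emph{Step 3: randomizing the data.} Draw $r\in\{0,1\}^\ell$ uniformly and let $X^r=\bigotimes_jX^{r_j}$ act on the data. The operator $G^r_t=X^rG_tX^r$ is a head gate on the same edge as $G_t$. Let $U_r$ first map $\ket{0^a}\ket\psi$ to $\ket{h(0^s)}X^r\ket\psi$ by bit flips, and then apply $\widetilde{G^r_1},\dots,\widetilde{G^r_g}$.

Fix a unit vector $\psi$. The ideal states $\Psi_t=G_t\cdots G_1\ket{0,0^s,\psi}$ do not depend on $r$. At most a fraction $\ell2^{-m}$ of all strings fail to be good, so the quantities $e_t=\|(\Ibb-\Pi)X^r\Psi_t\|$ satisfy $\Ebb_re_t^2\le\ell2^{-m}$. By Eq.~\eqref{eq:intertwine},
\begin{equation}
\big\|\widetilde{G^r_t}JX^r\Psi_{t-1}-JX^r\Psi_t\big\|\le2\sqrt{\ell+1}\,e_{t-1}.
\end{equation}
Consequently, $U_r\ket{0^a,\psi}$ is within $2\sqrt{\ell+1}\sum_{t=0}^ge_t$ of $J\Pi X^r\Psi_g$. The latter vector has norm at most one, and its expectation of $\Lambda$ is within $e_g^2$ of $\bra{\Psi_g}Z\ket{\Psi_g}$. It follows that
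\begin{equation}
\Big|\Ebb_r\bra{0^a,\psi}U_r^\dagger\Lambda U_r\ket{0^a,\psi}-\bra{\Psi_g}Z\ket{\Psi_g}\Big|\le5(g+1)(\ell+1)2^{-m/2}.
\end{equation}
One choice $m=O(\lambda)$ makes this at most $\eta/4$ for all $\ell\le n$ and all $\psi$. Together with Eq.~\eqref{eq:head}, this proves the proposition for $O=2\,\Ebb_rU_r^\dagger\Lambda U_r$.
\end{proof}

\section{Ancilla-free decomposition of the observable}
\label{sec:decomposition}

We now remove the ancillas and treat every depth. Data qubits can replace the $O(\lambda)$ clean qubits at a polynomial cost in samples, in the spirit of computation with one clean qubit~\cite{knill}. For smaller depths we split the chain into blocks, as in circuit cutting~\cite{peng}. The balanced gauge controls both the cost of the cuts and the accumulation of errors.

\begin{proposition}[Sample complexity upper bound]\label{prop:upper}
Let $H$ be a Hermitian MPO with $\|H\|\le1$ and bond dimension at most $\chi$. For every $L\ge1$, some $\widehat H$ with $\|\widehat H-H\|\le\epsilon/2$ has a depth-$L$ decomposition of cost
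\begin{equation}
\gamma\le\exp\!\left(O(\lambda)+\chi^5\lambda^{O(1)}\,\frac nL\right),
\end{equation}
in which each $\Lambda_k$ is an MPO of bond dimension $O(\lambda)$. In particular, the upper bound in Eq.~\eqref{eq:main} holds.
\end{proposition}

\begin{proof}
\emph{Step 1: one block.} Let $B,\ell,a,\eta$ be as in Proposition~\ref{prop:linear}, with $B$ in the balanced gauge. Let $\tau_i$ take the normalized partial trace over the first $i$ qubits and insert the identity in their place. Then
\begin{equation}
B=\tau_\ell(B)+\sum_{i=1}^\ell(\tau_{i-1}-\tau_i)(B).
\end{equation}
The first term is a multiple of $\Ibb$ and costs at most one. A term with $i+a\ge\ell$ has norm at most $2$ and acts on at most $a+1$ qubits, so its Pauli expansion costs at most $2^{a+2}$.

For $i+a<\ell$, cut the MPO after qubit $i+a$:
\begin{equation}
(\tau_{i-1}-\tau_i)(B)=\sum_\beta C_{i\beta}\otimes B_{i\beta},\qquad C_{i\beta}=(\tau_{i-1}-\tau_i)\big(W_{i+a:0}[\beta,0]\big),\qquad B_{i\beta}=W_{\ell:i+a}[0,\beta].
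\end{equation}
The operator $C_{i\beta}$ is traceless, acts on qubits $i,\dots,i+a$, and has norm at most $2$. Apply Proposition~\ref{prop:linear} to $B_{i\beta}$, with qubits $i+1,\dots,i+a$ in place of the ancillas, and replace $B_{i\beta}$ by the resulting operator $\bra{0^a}O\ket{0^a}$. These replacements give an operator $\widehat B$ with
\begin{equation}
\|\widehat B-B\|\le2n\chi\eta=:\eta'.
\end{equation}

We decompose $\widehat B$ exactly. Write $O=\sum_QQ\otimes O_Q$, where $Q$ runs over the Pauli strings on the $a$ borrowed qubits. Write $C_{i\beta}=\sum_{P\ne\Ibb}c_PP$, where $\sum_P|c_P|\le2^{a+2}$. Then
\begin{equation}
C_{i\beta}\otimes\bra{0^a}O\ket{0^a}=\sum_{P\ne\Ibb}c_P\sum_{Q\in\{\Ibb,Z\}^{\otimes a}}P\otimes O_Q.
\end{equation}
The operator $Q\otimes O_Q$ is the average of $\pm Q'OQ'$ over Pauli strings $Q'$ on the borrowed qubits, with the plus sign when $Q'$ commutes with $Q$. It therefore has cost at most $2$. Measuring qubit $i$ as well gives the same cost for $Z\otimes Q\otimes O_Q$. Since $Z\otimes Q$ and $P$ are both nonidentity Pauli strings, a Clifford circuit of depth $a^{O(1)}$ on qubits $i,\dots,i+a$ conjugates one into the other. Thus $P\otimes O_Q$ also has cost at most $2$.

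Altogether, $\widehat B$ has an ancilla-free decomposition of cost at most $1+\ell\chi2^{2a+3}=2^{O(\lambda)}$. Its depth is at most $\ell D'$, with $D'=\chi^5\lambda^{O(1)}$, including one layer for aligning the brickwork of different blocks.

\emph{Step 2: joining blocks.} If $L<D'$, use the Pauli expansion of $H$, which costs at most $2^n\le2^{nD'/L}$. Otherwise, divide the chain into $q\le\min\{n,\,1+2nD'/L\}$ blocks of length at most $L/D'$. In the balanced gauge,
\begin{equation}
H=W_{n_q:n_{q-1}}\cdots W_{n_1:n_0},
\end{equation}
where $0=n_0<\dots<n_q=n$ are the block boundaries. Every entry of every factor is an MPO to which Step~1 applies. Replace all entries by their approximations, and call the product $\widehat H$.

Each factor changes by at most $\chi\eta'$ in norm. Expand $\widehat H-H$ in these changes. A term containing $t$ changes contains at most $t+1$ unchanged partial products, each of norm at most $\chi$. Hence
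\begin{equation}
\|\widehat H-H\|\le\chi\big[(1+\chi^2\eta')^q-1\big]\le2q\chi^3\eta'\le\epsilon/2.
\end{equation}
Finally, $\widehat H$ is a sum of at most $\chi^q$ tensor products of block operators. It therefore has a depth-$L$ decomposition of cost $2^{O(\lambda q)}$. Tensor products over disjoint intervals do not increase the bond dimension of the diagonal matrices.
\end{proof}

By the matrix Hoeffding inequality~\cite{tropp}, sampling $K=O(n\gamma^2\epsilon^{-2})$ terms of this decomposition changes $\widehat H$ by only $O(\epsilon)$. At depth $nD'$, both the cost and the number of measurement settings can thus be taken polynomial.

\section{State-adapted canonical form of the observable}
\label{sec:algorithm}

The balanced gauge is defined through spectral norms of MPOs. Approximating such norms within a factor of two is QMA-hard, even at constant bond dimension. To see this, take a nearest-neighbor Hamiltonian from Ref.~\cite{agik}, subtract it from a multiple of $\Ibb$ so that the norm encodes the ground energy, and form a polynomial tensor power along the chain.

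An estimation algorithm can work with a weaker gauge. The left partial products $W_{j:0}$ need only be well behaved on the state $\rho$. The right partial products $W_{n:j}$ propagate errors and must be bounded in norm. We show that orthonormalizing the former with respect to $\rho$ bounds the latter, by virtue of the promise on $\|H\|$.

Exact Gram matrices of the left products could be dominated by exponentially small components of $\rho$, so we regularize them. Let $M_j$ be the matrix in Eq.~\eqref{eq:M} built from $W_1,\dots,W_j$, and define
\begin{equation}
\mu=\frac{\epsilon}{6n\chi},\qquad F_j=\bra j\big(M_j^\dagger M_j+\mu^2\Ibb\big)^{-1}M_j^\dagger\ket0.
\label{eq:F}
\end{equation}
Thus $F_j$ is a column of $\chi_j$ operators on the first $j$ qubits, and it would equal $W_{j:0}$ for $\mu=0$. Algorithm~\ref{alg:sweep} adds one measured rescaling per site to the usual canonicalization sweep~\cite{schollwock}.

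\begin{algorithm}[htbp]
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Tensors of a Hermitian MPO $H$ with $\|H\|\le1$, error $\epsilon$, copies of $\rho$.}
\Output{An estimate of $\Tr(\rho H)$.}
\For{$j\leftarrow1$ \KwTo $n-1$}{
Use a thin LQ factorization, absorbing the left factor into $W_{j+1}$, to make $\sum_\alpha\Tr\big(W_j[\beta,\alpha]^\dagger W_j[\beta',\alpha]\big)=\delta_{\beta\beta'}$\label{line:lq}\;
Let $Y_\beta$ be the entries of $W_jF_{j-1}$, and let $\Gamma[\beta,\beta']=\Tr(\rho Y_\beta^\dagger Y_{\beta'})$\;
Measure a Hermitian estimate of $\Gamma$ with norm error at most $\frac1{16}$, and add $\frac3{16}\Ibb$ to obtain $\widehat\Gamma$\;
Set $W_j\leftarrow(\widehat\Gamma^{-1/2})^{T}W_j$ and $W_{j+1}\leftarrow W_{j+1}(\widehat\Gamma^{1/2})^{T}$\label{line:rescale}\;
}
\Return{the real part of an estimate of $\Tr(\rho W_nF_{n-1})$ with error at most $\epsilon/2$}
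\caption{State-Adapted Sweep.}
\label{alg:sweep}
\end{algorithm}

\begin{proposition}[Polynomial-time estimation]\label{prop:algorithm}
For every Hermitian MPO $H$ with $\|H\|\le1$ and bond dimension at most $\chi$, and every state $\rho$, Algorithm~\ref{alg:sweep} estimates $\Tr(\rho H)$ to error $\epsilon$ with probability at least $2/3$. It measures one copy at a time and uses $O(\lambda)$ ancillas. The numbers of copies, quantum gates and classical arithmetic operations are $\poly(n,\chi,1/\epsilon)$.
\end{proposition}

\begin{proof}
We first assume that all estimates have the stated accuracy, so that
\begin{equation}
\Gamma+\tfrac18\Ibb\preceq\widehat\Gamma\preceq\Gamma+\tfrac14\Ibb.
\label{eq:gram}
\end{equation}
Let $\psi$ be a purification of $\rho$. For a sequence $x=(x_0,\dots,x_j)$, define the residuals $r_0=x_0-\psi$ and $r_i=x_i-W_ix_{i-1}$. Set
\begin{equation}
f_j=\min_x\big\{\|x\|^2+\mu^{-2}\|r\|^2\big\}=\bra{0,\psi}\big(M_jM_j^\dagger+\mu^2\Ibb\big)^{-1}\ket{0,\psi}.
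\end{equation}
The minimizer has last component $x_j=F_j\psi$. The value $f_j$ depends on $\psi$ only through its marginal on the first $j$ qubits.

Write $R_{i\alpha}=W_{n:i}[0,\alpha]$. We claim that after step $j$,
\begin{equation}
\|W_i\|\le\sqrt{8\chi}\quad(1\le i\le j),\qquad\sum_\alpha R_{i\alpha}^\dagger R_{i\alpha}\preceq8\Ibb\quad(0\le i\le j),\qquad f_j\le1+j\chi.
\label{eq:invariants}
\end{equation}
For $j=0$ these bounds follow from $\|H\|\le1$ and the choice $x_0=\psi$.

The second bound implies $\|W_{n:i}\|\le\sqrt{8\chi}$. Moreover, the residuals telescope to $W_{n:j}x_j-H\psi=\sum_{i=0}^jW_{n:i}r_i$. Thus, for $j\le n-1$, Eq.~\eqref{eq:invariants} gives
\begin{equation}
\big\|W_{n:j}F_j\psi-H\psi\big\|\le\sqrt{8\chi(j+1)}\;\mu\sqrt{f_j}\le\sqrt8\,n\chi\mu\le\epsilon/2.
\label{eq:error}
\end{equation}
This holds for \emph{every} unit vector $\psi$, on the chain and any reference system, whose marginal on the first $j$ qubits agrees with that of $\rho$.

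Suppose the claim holds after step $j-1$. Step $j$ preserves $W_{j+1}W_j$, so it changes neither $M_{j-1}$ nor any $W_{n:i}$ with $i<j$. Using the tensors obtained in line~\ref{line:lq}, define the positive linear map
\begin{equation}
\Phi(A)=\sum_{\beta,\beta'}A[\beta,\beta']\,R_{j\beta}^\dagger R_{j\beta'}.
\end{equation}
Since $R_{j-1,\alpha}=\sum_\beta W_j[\beta,\alpha]\otimes R_{j\beta}$, the orthonormality in line~\ref{line:lq} yields
\begin{equation}
\Phi(\Ibb)=\Tr_j\sum_\alpha R_{j-1,\alpha}^\dagger R_{j-1,\alpha}\preceq16\Ibb.
\end{equation}
Next, let $\psi'$ purify the marginal of $\rho$ on the first $j$ qubits using a separate reference system. Let $\phi$ be any unit vector on the remaining qubits. Equation~\eqref{eq:error} at step $j-1$ applies to $\psi'\otimes\phi$, so
\begin{equation}
\bra\phi\Phi(\Gamma)\ket\phi=\Big\|\sum_\beta Y_\beta\psi'\otimes R_{j\beta}\phi\Big\|^2=\big\|W_{n:j-1}F_{j-1}(\psi'\otimes\phi)\big\|^2\le(\|H\|+\epsilon/2)^2\le4.
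\end{equation}
By Eq.~\eqref{eq:gram}, $\Phi(\widehat\Gamma)\preceq(4+16/4)\Ibb=8\Ibb$. After line~\ref{line:rescale}, the sum $\sum_\beta R_{j\beta}^\dagger R_{j\beta}$ equals this operator $\Phi(\widehat\Gamma)$. This proves the second bound in Eq.~\eqref{eq:invariants}.

Before the rescaling, the local tensor $W_j$ has Frobenius norm at most $\sqrt\chi$. Since $\|\widehat\Gamma^{-1/2}\|\le\sqrt8$, the first bound follows. For the third, extend the minimizer for $f_{j-1}$ by $x_j=W_jx_{j-1}$, using the rescaled tensor. The new residual vanishes, and
\begin{equation}
f_j\le f_{j-1}+\|x_j\|^2=f_{j-1}+\Tr\big(\widehat\Gamma^{-1/2}\Gamma\widehat\Gamma^{-1/2}\big)\le f_{j-1}+\chi.
\end{equation}
This completes the induction. Equation~\eqref{eq:error} at $j=n-1$ now shows that the output has error at most $\epsilon$.

It remains to perform the measurements. The operator $F_j$ is a block of the inverse of
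\begin{equation}
\begin{pmatrix}\mu\Ibb&M_j\\M_j^\dagger&-\mu\Ibb\end{pmatrix}.
\end{equation}
The square of this matrix is $(M_jM_j^\dagger+\mu^2\Ibb)\oplus(M_j^\dagger M_j+\mu^2\Ibb)$, so its singular values are at least $\mu$. By the first bound in Eq.~\eqref{eq:invariants}, it has a block encoding with normalization $O(\sqrt\chi)$ and $\poly(n,\chi)$ gates. This encoding is constructed as in Step~1 of Proposition~\ref{prop:linear}, with the position stored in binary.

Inversion therefore encodes $F_j$ with normalization $O(1/\mu)$ and any inverse-polynomial accuracy, using polynomially many gates. Multiplying block encodings gives $Y_\beta^\dagger Y_{\beta'}$ and $W_nF_{n-1}$ with polynomial normalization. Hadamard tests estimate their expectations from polynomially many copies. There are $O(n\chi^2)$ such estimates. Each can be made to fail with probability at most $c/(n\chi^2)$, conditioned on the success of the earlier ones, and a union bound with a small constant $c$ finishes the proof.
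\end{proof}

\section{Lower bound for sample complexity}
\label{sec:lower}

We finally show that the exponent $n/L$ in Proposition~\ref{prop:upper} cannot be improved by any protocol. Observables of bond dimension one are tensor products and need no entangling gates. The obstruction appears already at bond dimension two.

It also appears for a familiar observable that does not depend on $L$. For even $n\ge4$, let
\begin{equation}
S=\prod_{j=1}^nX_j\prod_{j=1}^n\CZ_{j,j+1},\qquad n+1\equiv1,
\end{equation}
be the anomalous boundary symmetry of the CZX model~\cite{czx}. The two products commute, so $S$ is a traceless Hermitian unitary. Two controlled-$Z$ gates cross each cut of the line, so its bond dimension is at most four. As in Ref.~\cite{wu}, let $\delta(S)$ be the supremum of $\bra bUSU^\dagger\ket b^2$ over depth-$L$ circuits $U$ and basis states $\ket b$.

\begin{proposition}[Sample complexity lower bound]\label{prop:lower}
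For all $n$ and $L$, there is a Hermitian MPO $H$ of norm one and bond dimension at most two with
\begin{equation}
T_L(H,\epsilon)\ge\frac{2}{81\epsilon^2}\,2^{\lfloor n/(4L+2)\rfloor}.
\label{eq:lowertwo}
\end{equation}
Moreover, for even $n\ge4$ and every $L$,
\begin{equation}
\delta(S)\le\left(\frac{11}{12}\right)^{\lfloor n/(8L+4)\rfloor},\qquad T_L(S,\epsilon)\ge\frac{2}{81\epsilon^2}\left(\frac{12}{11}\right)^{\lfloor n/(8L+4)\rfloor}.
\label{eq:lowerczx}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. It uses an averaged form of the lower bound of Ref.~\cite{wu}. In the first example, the basis in which one qubit should be measured depends on a qubit outside its light cone. In the second, a quantitative version of the anomaly argument of Else and Nayak~\cite{else} shows that a shallow state violates the symmetry by a constant amount in every interval of length $8L+4$. Related exponential overlap bounds are known for higher-form anomalies~\cite{hsin}.

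The bound on $\delta(S)$ also constrains the Frobenius loss minimized in Ref.~\cite{wu}. If $\|\widehat H-S\|_F\le\frac12\|S\|_F$, then $2^{-n}\Tr(\widehat HS)\ge\frac12$. A term $U_k^\dagger\Lambda_kU_k$ contributes at most $\|\Lambda_k\|\sqrt{\delta(S)}$ to this overlap. Every depth-$L$ decomposition of $\widehat H$ therefore costs at least $\frac12\delta(S)^{-1/2}$, which is $\exp[\Omega(n/\log n)]$ at logarithmic depth.

\section{Conclusion and discussion}

A small bond dimension makes a bounded observable measurable in polynomial time, but does not make it measurable by shallow circuits. For ancilla-free brickwork circuits and fixed $\chi\ge2$, the worst-case sample complexity is $\exp[\widetilde\Theta(n/L)]$ until it becomes polynomial at nearly linear depth. The decomposition framework of Ref.~\cite{wu} attains this tradeoff, with nonadaptive measurements and diagonal matrices of logarithmic bond dimension.

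The two upper bounds have different strengths. Proposition~\ref{prop:upper} has nearly optimal depth, but we have not shown that its circuits can be found efficiently. Algorithm~\ref{alg:sweep} is efficient, but uses more depth and more than $O(\epsilon^{-2})$ copies. Combining these guarantees remains open, as does the optimal dependence on $\chi$ in Eq.~\eqref{eq:main}. We have not optimized the polynomial factors or tested the constructions numerically.

The lower bound depends on the absence of ancillas. With one ancilla per site, $S$ can be measured in constant depth by recording all parities $Z_jZ_{j+1}$ and then measuring each data qubit in the Pauli $Y$ basis. It would be interesting to determine the tradeoff for general MPOs with linearly many ancillas, or with all-to-all connectivity.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{lemma}\label{lem:testing}
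Let $H$ be a traceless Hermitian unitary, and define $\bar\delta(H)=\sup_U\Ebb_b\bra bUHU^\dagger\ket b^2$, where $U$ has depth $L$ and $b$ is uniform. Then $T_L(H,\epsilon)\ge2/(81\epsilon^2\bar\delta(H))$.
\end{lemma}

\begin{proof}
The states $(\Ibb+3\epsilon H)/2^n$ and $\Ibb/2^n$ have expectation values $3\epsilon$ and $0$. A successful protocol must give transcript distributions at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$. For any one circuit, the outcome probabilities are $2^{-n}(1+3\epsilon\bra bUHU^\dagger\ket b)$ and $2^{-n}$. Their relative entropy is at most their chi-squared divergence, which is at most $9\epsilon^2\bar\delta(H)$. The chain rule bounds the relative entropy of $T$ adaptive rounds by $9T\epsilon^2\bar\delta(H)$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:lowertwo}]
Let $k=\lfloor n/(4L+2)\rfloor$. If $k=0$, take $H=Z_1$. Otherwise, take $2k$ consecutive intervals of length $2L+1$ and pair their central qubits consecutively. Let $H$ be the tensor product of
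\begin{equation}
\ket0\!\bra0\otimes X+\ket1\!\bra1\otimes Z
\end{equation}
over the $k$ pairs, with the identity elsewhere. This is a traceless Hermitian unitary of bond dimension two.

Conjugation by $U$ keeps an operator on a central qubit inside its interval. Therefore
\begin{equation}
\bra bUHU^\dagger\ket b=\prod_{t=1}^k\big(p_tx_t+(1-p_t)z_t\big).
\end{equation}
Here, in the state $U^\dagger\ket b$, the number $p_t$ is the expectation of $\ket0\!\bra0$ on the first qubit of pair $t$, and $x_t,z_t$ are the expectations of $X,Z$ on the second. Quantities from different intervals depend on disjoint bits of $b$ and are independent. Also $0\le p_t\le1$, $\Ebb_bp_t=1/2$ and $x_t^2+z_t^2\le1$. By convexity, each factor has mean square at most $\frac12\Ebb_b(x_t^2+z_t^2)\le\frac12$. Thus $\bar\delta(H)\le2^{-k}$, and Lemma~\ref{lem:testing} applies.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:lowerczx}]
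Write $\psi=U^\dagger\ket b=V\ket{0^n}$, where $V$ has depth $L$. Choose $\lfloor n/(8L+4)\rfloor$ disjoint intervals of length $8L+4$, called cells. Split each cell into a core $C$ of length $4L+2$ and left and right flanks of length $2L+1$. Let $\Pi_C$ project onto the all-zero state of $C$, and set $p_C=\|\Pi_CV^\dagger SV\ket{0^n}\|^2$. Conjugating $\Pi_C$ by $V^\dagger SV$ keeps it inside its cell. Hence
\begin{equation}
|\bra\psi S\ket\psi|^2\le\Big\|\prod_C\Pi_C\,V^\dagger SV\ket{0^n}\Big\|^2=\prod_Cp_C.
\end{equation}
It suffices to prove that $p=p_C\le11/12$ for each cell. We may assume $p\ge1/2$.

Let $u$ and $v$ be the centers of the two flanks, and truncate the symmetry to
\begin{equation}
\widetilde S=\prod_{j=u}^vX_j\prod_{j=u}^{v-1}\CZ_{j,j+1}.
\end{equation}
Conjugating $\CZ_{j,j+1}$ by $X_jX_{j+1}$ multiplies it by $-Z_jZ_{j+1}$. Thus
\begin{equation}
\widetilde S^2=\pm Z_uZ_v,\qquad\widetilde SZ_u\widetilde S^\dagger=-Z_u,\qquad\widetilde SZ_v\widetilde S^\dagger=-Z_v.
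\label{eq:anomaly}
\end{equation}
The operator $V\Pi_CV^\dagger$ is supported on $[u+1,v-1]$, so $S^\dagger V\Pi_CV^\dagger S=\widetilde S^\dagger V\Pi_CV^\dagger\widetilde S$. The state $\phi=V^\dagger\widetilde SV\ket{0^n}$ therefore satisfies $\|\Pi_C\phi\|^2=p$.

This state is all zero outside the cell. Its marginal on the two flanks is a product, because conjugation by $V^\dagger\widetilde SV$ enlarges supports by at most $2L+1$. That marginal has the same nonzero spectrum as the marginal on $C$. It therefore has a product eigenvector $\phi_u\otimes\phi_v$ with eigenvalue at least $p$. The projector onto this vector commutes with $\Pi_C$. So $\phi$ has squared overlap at least $2p-1$ with the state that equals $\phi_u\otimes\phi_v$ on the flanks and is all zero elsewhere.

Choose unitaries on the flanks that prepare $\phi_u$ and $\phi_v$ from the all-zero state, and conjugate them by $V$ to obtain $A_u$ and $A_v$. With a suitable phase,
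\begin{equation}
\xi:=\|\widetilde S\psi-A_uA_v\psi\|\qquad\text{satisfies}\qquad\xi^2\le2-2\sqrt{2p-1}\le4(1-p).
\label{eq:xi}
\end{equation}
For $c\in\{u,v\}$, define the unitary $w_c=Z_c(\widetilde SA_c\widetilde S^\dagger)A_c$. The factors of $w_u$ and of $w_v$ lie on opposite sides of the midpoint of the cell, and they remain so after conjugation by $V^\dagger$. Writing $\langle\cdot\rangle$ for the expectation in $\psi$, we conclude that $\langle w_uw_v\rangle=\langle w_u\rangle\langle w_v\rangle$.

Using the definition of $\xi$ twice gives
\begin{equation}
\big\|\widetilde S^2\psi-(\widetilde SA_uA_v\widetilde S^\dagger)A_uA_v\psi\big\|\le2\xi.
\end{equation}
After multiplication by $Z_uZ_v$, this reads $\|\pm\psi-w_uw_v\psi\|\le2\xi$. Hence
\begin{equation}
|\langle w_u\rangle\langle w_v\rangle|\ge1-2\xi^2.
\label{eq:large}
\end{equation}
On the other hand, Eq.~\eqref{eq:anomaly} gives
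\begin{equation}
\widetilde Sw_c\widetilde S^\dagger=-Z_c\,(Z_cA_cZ_c)\,(\widetilde SA_c\widetilde S^\dagger)=-A_cw_cA_c^\dagger.
\end{equation}
Thus $\langle w_c\rangle=-\langle\widetilde S\psi|A_cw_cA_c^\dagger|\widetilde S\psi\rangle$. Replacing $\widetilde S\psi$ by $A_uA_v\psi$ changes the right side by at most $2\xi$ and turns it into $-\langle w_c\rangle$. It follows that $|\langle w_c\rangle|\le\xi$.

Combined with Eq.~\eqref{eq:large}, this yields $\xi^2\ge1/3$, and Eq.~\eqref{eq:xi} gives $p\le11/12$. This proves the bound on $\delta(S)$. The sample bound follows from Lemma~\ref{lem:testing} and $\bar\delta(S)\le\delta(S)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{cirac} J. I. Cirac, D. P\'erez-Garc\'ia, N. Schuch and F. Verstraete, Matrix product states and projected entangled pair states: Concepts, symmetries, theorems, Rev. Mod. Phys. \textbf{93}, 045003 (2021).
\bibitem{hkp} H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
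\bibitem{bertoni} C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert and H. Pashayan, Shallow shadows: Expectation estimation using low-depth random Clifford circuits, arXiv:2209.12924.
\bibitem{schuster} T. Schuster, J. Haferkamp and H.-Y. Huang, Random unitaries in extremely low depth, arXiv:2407.07754.
\bibitem{cho} G. Cho, C. Oh and D. Kim, Quantum state learning beyond approximate unitary designs, arXiv:2609.39994.
\bibitem{du} Z. Du, S. Cheng, H. Ye, J. Chen, X. Yuan and X. Ma, Complexity-driven transitions in quantum observation, arXiv:2606.09765.
\bibitem{wu} B. Wu, L. Kong, Y. Yan, F. Wei and Z. Liu, Expectation value estimation with parametrized quantum circuits, arXiv:2407.19499.
\bibitem{mangini} S. Mangini and D. Cavalcanti, Low variance estimations of many observables with tensor networks and informationally-complete measurements, arXiv preprint (2024).
\bibitem{nibbi} M. Nibbi and C. B. Mendl, Block encoding of matrix product operators, arXiv:2312.08861.
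\bibitem{dumitrescu} E. Dumitrescu, Matrix product operators in the age of block encoding, arXiv:2606.19083.
\bibitem{stc} G. Styliaris, R. Trivedi and J. I. Cirac, Quantum circuit complexity of matrix-product unitaries, arXiv:2508.08160.
\bibitem{berry} D. W. Berry, High-order quantum algorithm for solving linear differential equations, J. Phys. A \textbf{47}, 105301 (2014).
\bibitem{krovi} H. Krovi, Improved quantum algorithms for linear and nonlinear differential equations, Quantum \textbf{7}, 913 (2023).
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC 2019; theorem numbers refer to arXiv:1806.01838.
\bibitem{oseledets} I. Oseledets and E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, Linear Algebra Appl. \textbf{432}, 70 (2010).
\bibitem{gilbert} E. N. Gilbert, Synchronization of binary messages, IRE Trans. Inf. Theory \textbf{6}, 470 (1960).
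\bibitem{barenco} A. Barenco \emph{et al.}, Elementary gates for quantum computation, Phys. Rev. A \textbf{52}, 3457 (1995).
\bibitem{knill} E. Knill and R. Laflamme, Power of one bit of quantum information, Phys. Rev. Lett. \textbf{81}, 5672 (1998).
\bibitem{peng} T. Peng, A. W. Harrow, M. Ozols and X. Wu, Simulating large quantum circuits on a small quantum computer, Phys. Rev. Lett. \textbf{125}, 150504 (2020).
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{agik} D. Aharonov, D. Gottesman, S. Irani and J. Kempe, The power of quantum systems on a line, Commun. Math. Phys. \textbf{287}, 41 (2009).
\bibitem{schollwock} U. Schollw\"ock, The density-matrix renormalization group in the age of matrix product states, Ann. Phys. \textbf{326}, 96 (2011).
\bibitem{czx} X. Chen, Z.-X. Liu and X.-G. Wen, Two-dimensional symmetry-protected topological orders and their protected gapless edge excitations, Phys. Rev. B \textbf{84}, 235141 (2011).
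\bibitem{else} D. V. Else and C. Nayak, Classifying symmetry-protected topological phases through the anomalous action of the symmetry on the edge, Phys. Rev. B \textbf{90}, 235137 (2014).
\bibitem{hsin} P.-S. Hsin, R. Kobayashi and A. Prem, Higher-form anomalies imply intrinsic long-range entanglement, arXiv:2504.10569.
\end{thebibliography}

\end{document}
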